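# Poisson Bandit Games: Simpler Proofs of the Equilibrium Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the experimentation game of Cripps, Keller and Rady (2002), in which $N\ge2$ identical players learn from publicly observed Poisson successes. It gives a short proof of their characterisation of the unique symmetric Markov perfect equilibrium, for conclusive and inconclusive successes alike. The free-boundary problem is replaced by one equation on the whole range of beliefs, which is solved by monotone iteration. Smooth pasting then holds automatically, and the iteration itself yields the bounds on the cut-off. For two players and conclusive successes, their results on pure-strategy equilibria also receive short proofs.

*JEL Classification:* C73, D83.

*Keywords:* strategic experimentation, Poisson bandit, Markov perfect equilibrium, monotone iteration.

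## Introduction

A farmer who hears of a new seed variety can give part of her land over to it, or she can keep to the old variety and look over the fence. Her neighbours have the same choice. Each would like the others to run the trials, yet each knows that a fine harvest of her own would prompt them to plant more. How much of the new seed is sown depends on the balance of these two motives.

Bolton and Harris (1999) analyse this trade-off with Brownian payoffs. Cripps, Keller and Rady (2002), henceforth CKR, do so with payoffs that arrive at Poisson times. Their central result for the general model is Proposition 5.1, which establishes existence and uniqueness of a symmetric Markov perfect equilibrium and describes it. Its published form is Proposition 4 of Keller and Rady (2010), to whose proof Hörner, Klein and Rady (2021) refer for an extension to Lévy payoffs. CKR's other main results, Propositions 6.1–6.4, concern pure strategies with two players and conclusive successes; they are developed further in Keller, Rady and Cripps (2005). I reprove all five propositions. The results are due to these authors, and my contribution lies in the arguments.

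The existing proof for the symmetric equilibrium, the only one I know that covers inconclusive Poisson news, is a shooting argument. It builds a family of solutions to a differential-difference equation interval by interval. Continuous dependence and two comparison arguments then locate a member that touches the safe payoff tangentially. Further arguments show that smooth pasting is necessary and that the bounds on the cut-off are strict.

The proof below uses no such family. The equilibrium equation prescribes the slope of the payoff function, and I replace this slope by its *positive part*. The new equation holds on both sides of the cut-off, so there is no boundary to search for. It is the fixed-point equation of an explicit increasing operator, whose iterates rise from the single-agent payoff and stay below the team payoff. The limit is automatically increasing and smooth, and its monotonicity shows that the positive part binds only where nobody experiments.

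For equilibria with infinitely many switches, CKR analyse a nonlinear second-order difference equation. Here the switching points are written down explicitly, and the incentive constraint is the sum of a geometric series.

Several ingredients are borrowed. Iteration between a subsolution and a supersolution is classical (Sattinger, 1972), and Bolton and Harris (1999) already obtain their equilibrium from a monotone fixed-point argument. Proving uniqueness at the maximum of a difference of payoffs is CKR's idea, as is the backward construction of equilibria with finitely many switches. Ever smaller alternating contributions are familiar from the public-goods literature that they cite, such as Admati and Perry (1991). I have not seen the positive-part reformulation or the explicit switching schedule in earlier work on this game.

Section 1 describes the game, and Section 2 records two benchmarks. Section 3 proves the main result. Section 4 deals with pure strategies, and Section 5 concludes. The Appendix proves the standard dynamic-programming lemma.

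## 1 Poisson Bandits

Each of $N\ge2$ players discounts at rate $r>0$ and divides her time between two arms. The safe arm $S$ pays a flow $s$. The risky arm $R$ pays lump-sums $h>0$ at Poisson rate $\lambda_1$ if it is good and $\lambda_0$ if it is bad, where $0\le\lambda_0h<s<\lambda_1h$. All risky arms have the same quality and are independent given that quality. Actions and outcomes are public, and $p$ is the common belief that the arms are good. Write $\Delta\lambda=\lambda_1-\lambda_0$, $G=\lambda_1h-s$, and
$$\lambda(p)=\lambda_0+p\,\Delta\lambda,\qquad a(p)=\Delta\lambda\,p(1-p),\qquad j(p)=\frac{\lambda_1p}{\lambda(p)},\qquad c(p)=s-\lambda(p)h .$$
The opportunity cost $c$ is strictly decreasing and vanishes at the myopic cut-off $p^m$.

Player $n$ gives a fraction $k_n\in[0,1]$ of her time to $R$; as in CKR, interior fractions represent mixing. Let $K=\sum_nk_n$ and $K_{\neg n}=K-k_n$. Successes arrive at rate $K\lambda(p)$ and move the belief to $j(p)$. In between, $\dot p=-Ka(p)$. I measure payoffs *net of $s$*, so player $n$ maximises
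$$\mathrm E\int_0^\infty re^{-rt}\,[-k_{n,t}\,c(p_t)]\,dt .$$

A *Markov strategy* is a function $k_n:[0,1]\to[0,1]$ that is Lipschitz on some interval $]p-\epsilon,p]$ for each $p\in\,]0,1[$. This makes the belief dynamics well defined. It admits the left-continuous, piecewise Lipschitz strategies of Keller and Rady (2010), as well as infinite switching. An *equilibrium* is a profile of Markov strategies each of which is optimal, from every initial belief, among all strategies adapted to the public history.

Call $v$ *regular* if it is continuous on $[0,1]$ and locally Lipschitz on $]0,1[$, with $v(0)=0$ and $v(1)=G$. Let $v'$ be its lower left-hand derivative. The benefit of experimentation is
$$b(p,v)=\big\{\lambda(p)[v(j(p))-v(p)]-a(p)v'(p)\big\}/r ,$$
with $b=0$ at $p=0,1$.

**Lemma 1.1 (Bellman equation)** *A Markov strategy $k_n$ is a best response to the others' Markov strategies, with payoff function $v$, if and only if $v$ is regular and, for all $p$,*
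$$v(p)=K_{\neg n}(p)\,b(p,v)+\max_{k\in[0,1]}k\,[b(p,v)-c(p)],\tag{1}$$
*with $k_n(p)$ attaining the maximum.*

PROOF: See the Appendix. ■

## 2 The Single-Agent and Team Benchmarks

Let $\Omega(p)=(1-p)/p$. For $M\ge1$, let $\mu_M$ be the positive root of $r/M+\lambda_0-\mu\Delta\lambda=\lambda_0(\lambda_0/\lambda_1)^\mu$, and put $\varphi_M=(1-p)\Omega^{\mu_M}$. Substitution gives $b(p,\varphi_M)=\varphi_M(p)/M$ and $b(p,c)=0$. Define $p_M^*<p^m$ by $\Omega(p_M^*)=(1+1/\mu_M)\,\Omega(p^m)$, and set
$$V_M=0\ \text{ on }[0,p_M^*],\qquad V_M=-c+\frac{c(p_M^*)}{\varphi_M(p_M^*)}\,\varphi_M\ \text{ on }[p_M^*,1].$$
This is the optimal net payoff in a team of $M$ (Presman, 1990, for $M=1$; CKR in general). Only the following properties of the formula will be used.

The choice of $p_M^*$ makes $V_M$ continuously differentiable, and $\varphi_M$ is strictly convex. So $V_M$ is increasing, and positive above $p_M^*$. Moreover, $V_M+c>0$ on $]0,1[$, and
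$$b(p,V_M)=[V_M(p)+c(p)]/M\quad\text{on }[p_M^*,1[.\tag{2}$$
Since $\mu_N<\mu_1$, we have $p_N^*<p_1^*$. Finally, $V_1\le V_N$, because the ratio $(V_N+c)/(V_1+c)$ exceeds 1 at $p_1^*$ and increases from there on.

## 3 Symmetric Equilibria

Suppose that all players use the strategy $\kappa$ and obtain the payoff $w\ge0$. Condition (1) says that at each belief one of three cases obtains:
$$\begin{array}{lll}\kappa=0,&b\le c,&w=0;\\ 0<\kappa<1,&b=c,&w=(N-1)\kappa c;\\ \kappa=1,&b\ge c,&w=Nb-c.\end{array}\tag{3}$$
Define
$$g(p,y)=\max\{c(p),\,[y+c(p)]/N\},$$
which decreases in $p$ and weakly increases in $y$. In all three cases,
$$b(p,w)\le g(p,w(p)),\quad\text{with equality if }w(p)>0.\tag{4}$$
The following is CKR's Proposition 5.1.

**Proposition 3.1 (Symmetric equilibrium)** *The game has exactly one symmetric equilibrium. Its gross payoff function $W$ is the only $C^1$ function from $[0,1]$ to $[s,\lambda_1h]$ for which there is a $\tilde p\in\,]0,1[$ such that $W=s$ on $[0,\tilde p]$, $W>s$ on $]\tilde p,1]$, and*
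$$a(p)W'(p)-\lambda(p)[W(j(p))-W(p)]=r\min\Big\{\lambda(p)h-s,\ \frac{\lambda(p)h-W(p)}N\Big\}\tag{5}$$
*on $]\tilde p,1[$. If $\lambda_0>0$, then $p_N^*<\tilde p<p_1^*$; if $\lambda_0=0$, then $\tilde p=p_1^*$. The equilibrium strategy is*
$$\kappa(p)=\min\Big\{\frac{W(p)-s}{(N-1)c(p)},\,1\Big\}\ \text{ for }p<p^m,\qquad\kappa(p)=1\ \text{ for }p\ge p^m .$$
*There is a $\hat p\in\,]\tilde p,p^m[$ such that $0<\kappa<1$ exactly on $]\tilde p,\hat p[$. In particular, the equilibrium is in mixed strategies.*

PROOF: Equation (5) is the equality in (4) for $w=W-s$. Put
$$F_w(p)=\lambda(p)[w(j(p))-w(p)]-r\,g(p,w(p)),$$
so that $r(b-g)=F_w-aw'$. Writing $F^+=\max\{F,0\}$, we shall solve
$$a\,v'=F_v^+\quad\text{on }]0,1[.\tag{6}$$

*Step 1: Solving (6).* Let $\gamma=\lambda_1+r$. Then $H_w=\gamma w+F_w^+$ is weakly increasing in both $w(p)$ and $w(j(p))$. Let $\pi_t(p)$ solve $\dot\pi=-a(\pi)$ with $\pi_0=p$. For bounded Borel $w$, define
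$$Tw(p)=\int_0^\infty e^{-\gamma t}H_w(\pi_t(p))\,dt\qquad(0<p<1),$$
leaving the values at 0 and 1 unchanged. The operator $T$ preserves order. For $w$ of class $C^1$, integration by parts gives
$$Tw(p)-w(p)=\int_0^\infty e^{-\gamma t}\,[F_w^+-aw'](\pi_t(p))\,dt .$$

Take $w=V_1$. The bracket is non-negative up to $p_1^*$, where $V_1'=0$. It is positive on $]p_1^*,1[$, where $b=V_1+c>g$ by (2). So $TV_1\ge V_1$, strictly on $]p_1^*,1[$.

Take $w=V_N$. On $[p_N^*,1[$ we have $b\le g$ by (2), and $V_N'\ge0$, so the bracket is non-positive. On $]0,p_N^*]$ it vanishes, because $F_{V_N}(p)=\lambda(p)V_N(j(p))-rc(p)$ increases to the value $-r(1-1/N)c(p_N^*)<0$. So $TV_N\le V_N$.

The iterates $T^iV_1$ therefore increase to a function $v$ with
$$V_1\le TV_1\le v\le V_N ,$$
and $v=Tv$ by dominated convergence. Along the flow, this reads $v(\pi_t)=e^{\gamma t}\int_t^\infty e^{-\gamma\tau}H_v(\pi_\tau)\,d\tau$. Hence $v$ is continuous on $]0,1[$, so $H_v$ is continuous too, and $v$ is $C^1$ there with $\gamma v+av'=H_v$. This is (6). In particular, $v$ is weakly increasing, and the bounds make it regular.

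*Step 2: Removing the positive part.* Suppose that $F_v(q)<0$, and let $]q_0,q]$ be the largest interval ending at $q$ on which $F_v<0$. By (6), $v$ is constant on it. So $F_v$ is increasing on it, since $\lambda(p)$ and $v(j(p))-v(p)\ge0$ rise with $p$ while $g$ falls. If $q_0>0$, this gives $F_v(q_0)<0$, contradicting maximality. Hence $q_0=0$ and $v(q)=0$.

Let $\tilde p\in[p_N^*,p_1^*]$ be the largest zero of $v$. We have just shown that $F_v\ge0$ above $\tilde p$, so $av'=F_v$ there. Up to $\tilde p$ we have $v'=0$, so $F_v\le0$. Thus $v$ satisfies (4), and $F_v(\tilde p)=0$.

*Step 3: The cut-offs and the strategy.* As $F_v(p_N^*)\le F_{V_N}(p_N^*)<0$, we have $\tilde p>p_N^*$. Next, $F_{V_1}(p_1^*)=0$ by (2).

- If $\lambda_0>0$, then $j(p_1^*)\in\,]p_1^*,1[$, where $v\ge TV_1>V_1$. So $\tilde p=p_1^*$ would imply $F_v(\tilde p)>0$, which is false.
- If $\lambda_0=0$, then $j=1$. Both $\tilde p$ and $p_1^*$ solve the linear equation $\lambda_1pG=rc(p)$, so they coincide.

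The strictly increasing function $v-(N-1)c$ has a single zero $\hat p$, which lies in $]\tilde p,p^m[$. The stated $\kappa$, with $W=s+v$, is Lipschitz. By (4), it satisfies the three lines of (3) on $[0,\tilde p]$, $]\tilde p,\hat p[$ and $[\hat p,1]$, respectively. So it is an equilibrium, and (3) allows no other strategy with payoff $v$.

To see that $v$ is $C^1$ at $p=1$, choose $C$ so that $d=v+c-C\varphi_N$ vanishes at $\hat p$. Then $d(1)=0$ and $d=Nb(\cdot,d)$ on $]\hat p,1[$. Since $b\le0$ at an interior maximum and $b\ge0$ at an interior minimum, $d=0$ on $[\hat p,1]$.

*Step 4: Uniqueness.* Let $w$ be the payoff in any symmetric equilibrium, or let $w=W-s$ for any function $W$ as described in the proposition. In the second case, letting $p\to1$ in (5) gives $w(1)=G$, and (5) extends to the cut-off by continuity. In both cases, then, $w\ge0$ is regular and satisfies (4) from its largest zero upwards, and wherever it is positive.

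Suppose that $w-v$ has a positive maximum, and let $q\in\,]0,1[$ be the *largest* maximiser. Then $(w-v)(j(q))<(w-v)(q)$ and $w'(q)\ge v'(q)$, so
$$b(q,w)<b(q,v)\le g(q,v(q))\le g(q,w(q))=b(q,w),$$
which is absurd. If $v-w$ has a positive maximum, its largest maximiser $q$ has no zero of $w$ to its right, because $v$ is increasing. So (4) holds for $w$ at $q$, and the same chain applies with $v$ and $w$ exchanged. Hence $w=v$. ■

The encouragement effect, $\tilde p<p_1^*$, is thus visible after a single iteration. One application of $T$ raises the single-agent payoff throughout $]p_1^*,1[$. This matters at the cut-off precisely when a success leaves the belief short of 1.

## 4 Pure-Strategy Equilibria

In this section, $N=2$ and $\lambda_0=0$. Put $\mu=r/\lambda_1$. Take $x=\Omega(p)/\Omega(p^m)$ as the state, and $w_n=v_n/(Gp)$ as player $n$'s payoff. The state *rises* in the absence of a success. The cut-offs $p^m$, $p_1^*$ and $p_2^*$ become $1$, $x_1=1+1/\mu$ and $x_2=1+2/\mu$. With derivatives now taken from the right,
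$$c=Gp\,(x-1),\qquad b=Gp\,(1-w_n+xw_n')/\mu .$$

For a pure profile, (1) requires that $w_n=0$ where $K=0$, that
$$xw_n'=(1+\mu/K)\,w_n-1+\mu(k_n/K)(x-1)\tag{7}$$
where $K>0$, and that

- **(a)** where $K=2$, both players have $w_n\ge x-1$;
- **(b)** where $K=1$, the experimenter has $w_n\ge0$ and the free-rider has $w_n\le x-1$;
- **(c)** $K=0$ only where $x\ge x_1$.

For locally Lipschitz $w_n$, these conditions are also sufficient if $K=2$ for small $x$ and $K=0$ for large $x$. Indeed, (7) then gives $w_n=1-x+C_nx^{1+\mu/2}$ near 0, so $v_n$ is regular.

Two consequences of (7) do the work. First, if $K=1$ on $[x,z[$, then
$$w_n(x)=(x/z)^{1+\mu}w_n(z)+x^{1+\mu}\int_x^z[1-\mu k_n(y)(y-1)]\,y^{-2-\mu}\,dy.\tag{8}$$
Second, at a zero of $D_n=w_n-(x-1)$ below $x_1$,
$$xD_n'=-2+\mu(x-1)(1+k_n)/K<0$$
for any actions with $K\ge1$. So with finitely many switches below $x_1$, the function $D_n$ has at most one zero there and crosses it downwards. I call this *single crossing*.

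**Lemma 4.1** *Any values $w_1(x_1),w_2(x_1)\in[0,1/\mu[$ can be continued to $]0,x_1]$, with at most three phases of pure actions, so that (7), (a) and (b) hold and $K=2$ near 0.*

PROOF: Solve (7) leftwards from $x_1$, where both $D_n$ are negative. Let player 2 experiment alone until one $D_n$ vanishes. Let that player $n$ then experiment alone until the other's $D$ vanishes, and let both experiment from there on. By (8), payoffs are positive while $K=1$, so both zeros occur above 1. Single crossing gives (a) and (b). ■

The next result is CKR's Proposition 6.1, written in terms of $x$.

**Proposition 4.1 (Finitely many switches)** *(i) There is an equilibrium with cut-offs $\tilde x_r<\tilde x_\ell<x_1$ in which both players use $R$ below $\tilde x_r$, only player 1 on $[\tilde x_r,\tilde x_\ell[$, only player 2 on $[\tilde x_\ell,x_1[$, and neither from $x_1$ on. The cut-offs are determined by*
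$$\Big(\frac{\tilde x_\ell}{x_1}\Big)^{1+\mu}=1-(1+\mu)(\tilde x_\ell-1),$$
$$\frac{(1+\mu)(1+2\mu)(\tilde x_\ell-1)-1}{\mu}\Big(\frac{\tilde x_r}{\tilde x_\ell}\Big)^{1+\mu}=1-(1+\mu)(\tilde x_r-1).$$

*(ii) Every pure equilibrium with finitely many switches has cut-offs with $\tilde x_r\le\bar x_r\le\bar x_\ell\le\tilde x_\ell$ such that both players use $R$ below $\bar x_r$, one and the same player uses it alone on $[\bar x_r,\bar x_\ell[$, exactly one player uses it at each point of $[\bar x_\ell,x_1[$, and neither does from $x_1$ on.*

PROOF: (i) Apply Lemma 4.1 with zero terminal values, and call the payoffs $\tilde w_n$. With $\rho=(x/x_1)^{1+\mu}$, the phase next to $x_1$ has
$$\tilde w_1=\frac{1-\rho}{1+\mu},\qquad\tilde w_2=1-x+\frac\rho\mu .$$
By (8), $\tilde w_1>\tilde w_2$ in this phase, so $D_1$ vanishes strictly first. This gives the first equation. On $[\tilde x_r,\tilde x_\ell]$, (7) makes $1-(1+\mu)\tilde w_2$ a positive multiple of $x^{1+\mu}$. Evaluating it at both ends gives the second equation. Each equation has an increasing left-hand side and a decreasing right-hand side, hence a single root.

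(ii) By (c), $K\ge1$ below $x_1$. A player who never stopped would earn $1-x$, so $K=0$ for large $x$. Let $z\ge x_1$ be the supremum of the states with $K>0$. Both payoffs vanish at $z$, so (a) forces $K=1$ just below it. If $z>x_1$, then (8) makes the experimenter's payoff negative there. Hence $z=x_1$.

Each $D_n$ is positive below 1 and negative at $x_1$, so it has exactly one zero in between. Let $\bar x_r\le\bar x_\ell$ be these zeros, belonging to players $B$ and $A$, respectively. By (b), each player uses $R$ below her own zero. By (a), $K=1$ on $[\bar x_r,x_1[$. This is the stated pattern.

By (8), $w_A\le(1-\rho)/(1+\mu)$ on $[\bar x_r,x_1]$, so $\bar x_\ell\le\tilde x_\ell$. Suppose that $\bar x_r<\tilde x_r$, and let $y=\max\{\bar x_\ell,\tilde x_r\}$. Then $w_A(y)\le y-1\le\tilde w_1(y)$. Both functions belong to a lone experimenter on $[\tilde x_r,y[$, so $w_A(\tilde x_r)\le\tilde w_1(\tilde x_r)$ by (8). Formula (8) also shows that total payoffs at $\tilde x_r$ are the same in the two equilibria. Hence $w_B(\tilde x_r)\ge\tilde w_2(\tilde x_r)=\tilde x_r-1$, although $D_B<0$ to the right of $\bar x_r$. This is a contradiction. ■

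Let $\hat x$ correspond to $\hat p$. The following covers CKR's Propositions 6.2 and 6.3, with the comparison extended to the whole mixing range as in Keller, Rady and Cripps (2005).

**Proposition 4.2 (Welfare)** *Across the equilibria of Proposition 4.1, the total payoff weakly increases with $\bar x_r$, and strictly so at all $x>0$ where both players use $R$. Each of these equilibria yields a strictly higher total payoff than the symmetric one on $[\hat x,x_1[$, an interval that contains $[\tilde x_\ell,x_1[$.*

PROOF: By (7), the total payoff $\Sigma$ solves
$$x\Sigma'=(1+\mu/K)\Sigma-2+\mu(x-1),\qquad\Sigma(x_1)=0 .$$
For $K\equiv1$ the solution is $\Sigma_0=\frac1{1+\mu}+1-x+\frac{\rho}{\mu(1+\mu)}$, which is positive below $x_1$ by (8). Raising $K$ to 2 on an interval therefore lowers the slope there. This raises the solution strictly on that interval and to its left, which proves the first claim and shows that $\Sigma\ge\Sigma_0$.

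On $[\hat x,x_1]$, the symmetric equilibrium has $b=c$. Its total payoff $\Sigma_*$ thus satisfies
$$x\Sigma_*'=\Sigma_*-2+2\mu(x-1),\qquad\Sigma_*(x_1)=0,\qquad\Sigma_*\le2(x-1).$$
For $d=\Sigma_0-\Sigma_*$ we obtain $d(x_1)=0$, $d'(x_1)=-1/x_1$ and $d''=-(2\mu-\rho/x)/x$. As $\rho/x$ is increasing and less than $\mu$, $d''$ is increasing, so $d'$ is convex.

Suppose that $d(z)=0$ for some $z\in[\hat x,x_1[$. Convexity gives
$$0=\int_z^{x_1}d'\le\tfrac12(x_1-z)\,[d'(z)-1/x_1],$$
so $zd'(z)\ge z/x_1>\mu(z-1)$. But subtracting the two differential equations gives $zd'(z)=\mu[\Sigma_*(z)-(z-1)]\le\mu(z-1)$. Hence $d$ has no such zero, and $d>0$ on $[\hat x,x_1[$.

Finally, $\Sigma_0(\hat x)>\Sigma_*(\hat x)=2(\hat x-1)$, whereas $\Sigma_0\le2(x-1)$ on $[\tilde x_\ell,x_1]$. So $\hat x<\tilde x_\ell$. ■

With infinitely many switches, experimentation can continue beyond $x_1$. Taking $x_\infty$ close to $x_2$ in the next result gives CKR's Proposition 6.4.

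**Proposition 4.3 (Infinitely many switches)** *For every $x_\infty\in\,]x_1,x_2[$, there are points $\xi_0<\xi_1<\cdots$ converging to $x_\infty$ such that the following is an equilibrium. Both players use $R$ below $\xi_0$. On $[\xi_i,\xi_{i+1}[$, only player 1 uses it if $i$ is even, and only player 2 if $i$ is odd. Neither uses it from $x_\infty$ on.*

PROOF: Let $\theta=\mu(x_\infty-1)-1\in\,]0,1[$ and $m(x)=\int_x^{x_\infty}y^{-2-\mu}\,dy$. On $[x_1,x_\infty[$, let the players take turns, exchanging roles at the points where $m(x)=\theta^i\,m(x_1)$ for $i=1,2,\dots$ Define $w_n$ by (8) with $z=x_\infty$ and $w_n(x_\infty)=0$.

Let $m_n(x)$ be the part of the integral $m(x)$ that falls in player $n$'s turns. At the start of one of her turns,
$$m_n=(1-\theta)(1+\theta^2+\theta^4+\cdots)\,m=\frac m{1+\theta}.$$
At the start of her opponent's turn, $m_n=\theta m/(1+\theta)$. Within a turn, $m_n$ is affine in $m$, so $m_n\le m/(1+\theta)$ throughout. Since $0\le\mu(y-1)\le1+\theta$ on $[x_1,x_\infty]$, (8) yields
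$$0\le x^{1+\mu}\,[m-(1+\theta)m_n]\le w_n\le x^{1+\mu}m<\frac1{1+\mu}<\frac1\mu\le x-1 .$$
So (b) holds on $[x_1,x_\infty[$, and (c) holds from $x_\infty$ on. Lemma 4.1 supplies the actions below $x_1$. It remains to list the maximal intervals on which one player experiments alone, and to call the first such player 1. ■

## 5 Concluding Remarks

The proof of Proposition 3.1 rests on two monotonicity properties: a higher payoff after a success raises the incentive to experiment, and greater optimism lowers its cost. The first makes the iteration converge. The second lets one equation describe both sides of the cut-off. The iteration also computes the equilibrium payoff from below without prior knowledge of either cut-off.

Section 4, like its counterpart in CKR, is confined to two players and conclusive successes. It relies on the post-success payoff being a known constant, and it makes no claim about asymmetric equilibria when $\lambda_0>0$.

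## Appendix

### Proof of Lemma 1.1

The argument is the usual one for piecewise deterministic processes; see Davis (1993).

*Sufficiency.* Let player $n$ use any strategy $(k_t)$. Between successes, $t\mapsto v(p_t)$ is locally Lipschitz, with derivative $-K_ta(p_t)v'(p_t)$ almost everywhere. It jumps by $v(j(p_t))-v(p_t)$ at the bounded rate $K_t\lambda(p_t)$. Hence
$$\mathrm E[e^{-r\tau}v(p_\tau)]-v(p_0)=\mathrm E\int_0^\tau re^{-rt}[K_tb(p_t,v)-v(p_t)]\,dt\le\mathrm E\int_0^\tau re^{-rt}k_tc(p_t)\,dt$$
by (1), with equality under $k_n$. Now let $\tau\to\infty$.

*Necessity.* Comparison with always playing $S$, always playing $R$, and full information gives $\max\{0,-c(p)\}\le v(p)\le Gp$. This yields the boundary values, continuity at 0 and 1, and (1) at these two beliefs.

Take $q<p$ in a compact subinterval of $]0,1[$. Starting at $p$, let $\sigma$ be the first time that a success occurs or the belief reaches $q$. Under any play, $\int_0^\sigma K_t\,dt=O(p-q)$. So the probability of a success by time $\sigma$ and the flow payoff up to $\sigma$ are both $O(p-q)$. Following $k_n$ thus gives $v(p)\le v(q)+O(p-q)$, because $v(q)\ge0$. Playing $R$ until $\sigma$ and $k_n$ afterwards makes $\sigma=O(p-q)$, and gives $v(p)\ge v(q)-O(p-q)$. So $v$ is regular.

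Now fix $p$. Until $\sigma$, let the player use either a constant action $k$ or her strategy $k_n$; in the latter case put $k=k_n(p)$. Afterwards she follows $k_n$. Let $K=K_{\neg n}(p)+k$.

If $K>0$, left-continuity of the strategies shows that, absent a success, the belief reaches $q$ at time $\tau=(p-q)/(Ka(p))+o(p-q)$. Her payoff is therefore
$$v(q)+\tau\big\{K\lambda(p)[v(j(p))-v(p)]-rkc(p)-rv(p)\big\}+o(\tau).$$
This is at most $v(p)$, with equality under $k_n$. Dividing by $r\tau$ and letting $q\uparrow p$ gives
$$v(p)\ge Kb(p,v)-kc(p),$$
with equality for $k=k_n(p)$.

If $K=0$, this inequality reads $v(p)\ge0$. It is an equality when $k_n(p)=0$, since the belief then never moves. This proves (1). ■

## References

Admati, A.R. and M. Perry (1991): "Joint Projects without Commitment", *Review of Economic Studies*, **58**, 259–276.

Bolton, P. and C. Harris (1999): "Strategic Experimentation", *Econometrica*, **67**, 349–374.

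Cripps, M.W., G. Keller and S. Rady (2002): "Strategic Experimentation: The Case of Poisson Bandits" (CESifo Working Paper No. 737).

Davis, M.H.A. (1993): *Markov Models and Optimization* (London: Chapman & Hall).

Hörner, J., N. Klein and S. Rady (2021): "Overcoming Free-Riding in Bandit Games" (arXiv:1910.08953).

Keller, G. and S. Rady (2010): "Strategic Experimentation with Poisson Bandits", *Theoretical Economics*, **5**, 275–311.

Keller, G., S. Rady and M. Cripps (2005): "Strategic Experimentation with Exponential Bandits", *Econometrica*, **73**, 39–68.

Presman, E.L. (1990): "Poisson Version of the Two-Armed Bandit Problem with Discounting", *Theory of Probability and its Applications*, **35**, 307–317.

Sattinger, D.H. (1972): "Monotone Methods in Nonlinear Elliptic and Parabolic Boundary Value Problems", *Indiana University Mathematics Journal*, **21**, 979–1000.
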